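# Weight Summarization of Signed Streams: A Factor-Two Size Threshold for Stepwise Unbiased Schemes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The summarization algebra of Cohen, Duffield, Kaplan, Lund and Thorup builds a small sample of keys by repeatedly adding data and resampling without bias. Its authors suggest two ways to accommodate signed weights, such as insertions and deletions. We determine how accurate *any* such stepwise unbiased scheme can be on signed data. Error is the sum of per-key variances. The benchmark is the best stepwise unbiased scheme that holds at most $k$ keys and knows the input in advance.

On streams there is a threshold at $2k$ keys. We give an online scheme with $(2+\varepsilon)k$ keys whose error is within a factor $O(\varepsilon^{-5})$ of the benchmark on every stream, for $k\ge4/\varepsilon$. With $(2-\varepsilon)k$ keys, for fixed $\varepsilon$ and large $k$, every online scheme loses a factor $\Omega_\varepsilon(k^2)$ on some stream of $2^{O(k)}$ unit insertions and deletions. We also characterize the benchmark on every stream, up to constant factors in size and error, and show that both earlier suggestions can miss it by an unbounded factor at any size. For distributed servers that sample independently, no size gives a ratio that stays bounded as servers are added.

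## 1. INTRODUCTION

We study summaries of data points $(i,x)$, where $i$ is a key and $x$ is a weight of either sign. The weight of a key is the sum over its data points. A summary lists a few keys with adjusted weights, from which the weight of any selection of keys can be estimated without bias.

For an example, consider a network monitor that records $+1$ for a host when it opens a connection and $-1$ when it closes one. Almost all of this weight cancels. If the monitor still holds the exact insertion when the deletion arrives, the pair leaves no trace. If the insertion has already been sampled, the sampling error outlives the connection and competes for space with later data. Accuracy therefore depends on how much weight can be canceled before it is sampled.

### 1.1 Stepwise Unbiased Summarization

Cohen, Duffield, Kaplan, Lund and Thorup [7] organize summarization on an information flow tree. Each node adds the summaries of its children and replaces the sum by a smaller random set with the same expectation. We call this property *stepwise unbiasedness*. It is what lets a node be designed without knowing how its inputs were produced. Their main cases are streams, and servers that report to a collector.

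Their analysis concerns non-negative weights. For signed weights they make two proposals [7, Section 7.4]. One summarizes the positive and the negative data points separately. The other applies the variance optimal sampler VarOpt to the absolute adjusted weights at each step. We ask how good these proposals are, and how good any stepwise unbiased scheme can be.

### 1.2 Choosing a Benchmark

The benchmark in [7] is the sum of per-key variances, $\Sigma V$, of VarOpt on the aggregated data. With signed weights no stepwise unbiased scheme can approach it, even with full knowledge of the stream (Section 4). We therefore compare with $\mathrm{OPT}_k(\sigma)$, the least $\Sigma V$ of a stepwise unbiased scheme with at most $k$ keys that is designed for the stream $\sigma$. On non-negative data the two benchmarks agree up to a constant factor in size (Section 5.1).

### 1.3 Contribution

All our results concern stepwise unbiased schemes with a hard bound on the summary size. Throughout, $0<\varepsilon\le1$.

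- *Characterization:* Let $C_m(\sigma)$ be the least total absolute weight that must be spilled from an exact buffer of $m$ keys. Then $\mathrm{OPT}_k\ge C_{4k}^2/(16k)$ and $\mathrm{OPT}_{3k}\le C_k^2/k$ on every stream (Theorem 4.4).
- *Above the threshold:* For $k\ge4/\varepsilon$, an online scheme with $(2+\varepsilon)k$ keys has $\Sigma V=O(\varepsilon^{-5})\,\mathrm{OPT}_k$. With $56k$ keys it has $\Sigma V\le\mathrm{OPT}_k$ for all $k$. It preserves the total weight and has non-positive covariances (Theorem 5.2).
- *Below the threshold:* For fixed $\varepsilon$ and large $k$, every online scheme with $(2-\varepsilon)k$ keys has $\Sigma V=\Omega_\varepsilon(k^3)$ on some stream with $\mathrm{OPT}_k=O(k/\varepsilon)$. The stream has length $2^{O(k)}$ and does not depend on the scheme's coins (Theorem 6.1).
- *The earlier proposals:* At any size, both proposals of [7], run with VarOpt, have unbounded ratio to $\mathrm{OPT}_2$ (Proposition 5.3).
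- *Distributed servers:* If servers sample independently and see only their own data, no size is competitive with a two-key scheme designed for the input, as the number of servers grows (Theorem 7.1).

Section 2 reviews related work and Section 3 gives definitions. Section 4 characterizes the optimum. Sections 5 and 6 prove the two sides of the threshold, and Section 7 treats servers.

## 2. RELATED WORK

### 2.1 Non-negative Weights

VarOpt [4, 8] minimizes $\Sigma V$ on aggregated data. No streaming scheme attains that minimum on all unaggregated data [7, Theorem 7.2]. Ting [18] describes Unbiased Space Saving and sample-and-hold as stepwise unbiased schemes, and observes that the error of such a scheme is a martingale.

The deterministic summary of Misra and Gries [16] reduces all its counters by a common amount. Agarwal et al. [1] extend this step to merges, and Berinde et al. [2] bound its error by the weight outside the heaviest keys.

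### 2.2 Signed Weights

Unbiased Double SpaceSaving± [21] keeps separate summaries of insertions and deletions. Its variance is bounded in terms of the gross number of updates, which is useful when deletions are a bounded fraction of insertions. Sampling by absolute value is also used for gradient compression [19]. We know of no earlier guarantee relative to the best stepwise unbiased scheme for a given signed stream.

Our algorithm combines two known ideas. Ting [18, Section 5.3] suggests, without analysis, shrinking counters of both signs toward zero. Horváth and Richtárik [11] remove the bias of a compressor by sampling what it discards.

Some methods are not stepwise unbiased, and our lower bounds do not apply to them. The samplers of Cohen, Cormode and Duffield [6] for keys whose values stay non-negative ignore deletions of absent keys. Hash-based linear sketches [5, 13] depend only on the final weights, but their state is not a list of weighted keys.

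### 2.3 Online Problems with Movement Costs

Comparing an online algorithm with an offline one that has less memory goes back to Sleator and Tarjan [17]. Our Lemma 5.1 is a potential argument of the kind used for caching [20].

With $m+1$ keys, computing $C_m$ is a generalized $k$-server problem [15], with one server on each of $m+1$ lines. See [12] for recent bounds on uniform metrics. The closest precedent for Section 6 is the lower bound of Bienkowski, Jeż and Schmidt [3], who hide the offline solution in a binary code and eliminate codewords. We need a much larger gap: the offline solution must match nearly half the coordinates of every request, while the online one matches only a small fraction. Consecutive requests must also differ in just one coordinate.

## 3. SIGNED WEIGHT SUMMARIES

A *weighted set* is a finitely supported real function $a$ on a countably infinite universe of keys. Its size $|a|_0$ is the number of keys of nonzero weight, and $\|a\|=\sum_i|a(i)|$. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

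A *size-$k$ weight summary* of $w$ is a random weighted set $A$ with $\mathsf E[A]=w$ and $|A|_0\le k$ in every outcome. We measure its error by
$$\Sigma V[A]=\sum_i\mathrm{Var}[A(i)]\qquad\text{and}\qquad L[A]=\mathsf E\|w-A\|.$$

LEMMA 3.1. *If $A$ is a size-$k$ weight summary of $w$, then*

*(i) $\mathsf E|w(i)-A(i)|\ge2|w(i)|\Pr[A(i)=0]$ for every key $i$;*

*(ii) $\Sigma V[A]\ge L[A]^2/(4k)$.*

PROOF. Fix $i$ and assume by symmetry that $w(i)\ge0$. The variable $Y=w(i)-A(i)$ has mean zero, so $\mathsf E|Y|=2\mathsf EY^+=2\mathsf EY^-$. When $A(i)=0$ we have $Y^+=w(i)$, which gives (i), and $Y^-=0$. Hence Cauchy–Schwarz gives
$$\mathsf E|Y|\le2\sqrt{\Pr[A(i)\ne0]\,\mathrm{Var}[A(i)]}.$$
Sum over $i$ and apply Cauchy–Schwarz again, using $\sum_i\Pr[A(i)\ne0]\le k$. □

A *stream* is a sequence $\sigma=(x_1,\dots,x_T)$ of weighted sets, with prefix sums $w_t=x_1+\dots+x_t$. Our upper bounds allow arbitrary $x_t$. In our hard streams each $x_t$ is a single data point of weight $\pm1$.

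DEFINITION 3.2. *A size-$k$ run on $\sigma$ is a sequence of random weighted sets $A_0=0,A_1,\dots,A_T$ such that $|A_t|_0\le k$ and*
$$\mathsf E[A_t\mid A_1,\dots,A_{t-1}]=A_{t-1}+x_t.\tag{1}$$
*$\mathrm{OPT}_k(\sigma)$ is the infimum of $\Sigma V[A_T]$ over these runs. An online scheme of size $k$ is a randomized algorithm that outputs $A_t$ after reading only $x_1,\dots,x_t$, and whose outputs form a size-$k$ run on every stream.*

Every streaming scheme in the algebra of [7] satisfies (1). The definition also permits unlimited side information, which strengthens our lower bounds.

By (1), the error $Y_t=w_t-A_t$ is a martingale of mean zero. By Jensen's inequality,
$$\mathsf E|Y_t(i)|\ \text{ is nondecreasing in }t\text{ for every key }i.\tag{2}$$

## 4. THE COST OF NOT CANCELING

We relate runs to a deterministic problem. An exact buffer holds $m$ keys, and weight that does not fit must be *spilled*.

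DEFINITION 4.1. *A plan is a sequence of weighted sets $y_0=0,y_1,\dots,y_T$. Its cost is $\sum_t\|y_t-y_{t-1}\|$. It is an $m$-plan for $\sigma$ if $|w_t-y_t|_0\le m$ for all $t$. The least cost of an $m$-plan is $C_m(\sigma)$.*

Here $y_t$ is the net weight spilled so far and $w_t-y_t$ is the buffer. Sampling the spilled weight turns a plan into a run.

LEMMA 4.2. *For every integer $g\ge1$, an $m$-plan of cost $S$ yields a run of size $m+2g$ with $\Sigma V[A_T]\le S^2/g$. Its summaries preserve the total weight and have non-positive covariances. The run is online if the plan is. If all increments of the plan are non-negative, size $m+g$ suffices.*

PROOF. A *reservoir* has $g$ cells and a running total $Z$. To feed it weight $z>0$ on key $i$, add $z$ to $Z$ and then overwrite each cell with $i$, independently with probability $z/Z$. Its estimate $R$ assigns weight $Z/g$ per cell to the key in that cell.

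If $e_i$ is a unit weight on $i$, the new estimate has conditional expectation $R+ze_i$. The cells are independent, and each holds a key with probability proportional to the weight fed for it. So $R$ is a scaled multinomial vector. Its total is $Z$, its covariances are non-positive, and $\Sigma V[R]\le Z^2/g$.

Feed the positive parts of the increments $y_t-y_{t-1}$ to one reservoir, and the negative parts to an independent one. With estimates $R_t$ and $R'_t$, output
$$A_t=(w_t-y_t)+R_t-R'_t.$$
This satisfies (1). The buffer is deterministic and the two totals add up to $S$, which gives the remaining claims. □

The converse is less evident, since a run may spread a key's adjusted weight over many values. We extract a plan by following a quantile of the error, and we update it only when the key is absent with some margin.

LEMMA 4.3. *Fix a size-$k$ run and $\theta\in(0,1)$. There are plans $y^\alpha$, for $\alpha\in(0,1)$, each of cost at most $L[A_T]/\theta$, such that for all $t$*
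$$\int_0^1|w_t-y_t^\alpha|_0\,d\alpha\le\frac{k}{1-\theta}.\tag{3}$$
*If $\theta=1/2$, then $y^{1/2}$ is a $4k$-plan.*

PROOF. Call key $i$ *settled* at time $t$ if
$$\Pr[A_t(i)<0]\le(1-\theta)\alpha\quad\text{and}\quad\Pr[A_t(i)>0]\le(1-\theta)(1-\alpha).$$
Every key is settled at time $0$. Set $y_t^\alpha(i)=w_s(i)$, where $s\le t$ is the last time at which $i$ is settled.

Only unsettled keys contribute to $|w_t-y_t^\alpha|_0$. The values of $\alpha$ for which $i$ is unsettled at time $t$ have measure at most $\Pr[A_t(i)\ne0]/(1-\theta)$. Summing over $i$ gives (3). If $\theta=\alpha=1/2$, an unsettled key is present with probability above $1/4$, so there are at most $4k$ such keys.

To bound the cost, fix $\alpha$ and a key, and omit the key from the notation. We use the convex loss function of quantile regression [14],
$$\rho(a)=\alpha a^++(1-\alpha)a^-=\tfrac12|a|+(\alpha-\tfrac12)a.$$
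Its one-sided derivatives give
$$\rho(a+d)-\rho(a)\ge\begin{cases}d\,(\alpha-\mathbf 1[a<0])&\text{if }d\ge0,\\ |d|\,(1-\alpha-\mathbf 1[a>0])&\text{if }d<0.\end{cases}$$
Hence, at any settled time $s$ and for every real $d$,
$$\mathsf E\rho(A_s+d)\ge\mathsf E\rho(A_s)+\theta\rho(d).\tag{4}$$

Let $0=t_0<\dots<t_r$ be the settled times, and put $d_j=w_{t_j}-w_{t_{j-1}}$. By (1), Jensen's inequality and (4),
$$\mathsf E\rho(A_{t_j})\ge\mathsf E\rho(A_{t_{j-1}}+d_j)\ge\mathsf E\rho(A_{t_{j-1}})+\theta\rho(d_j).$$
Chain these inequalities, and apply (4) once more at $t_r$ with $d_{r+1}=-w_{t_r}$. This yields
$$\mathsf E\rho(-Y_{t_r})\ge\theta\sum_{j=1}^{r+1}\rho(d_j).$$
Since $\mathsf EY_{t_r}=0$ and $\sum_jd_j=0$, the linear part of $\rho$ vanishes on both sides. With (2) we obtain
$$\theta\sum_{j=1}^r|d_j|\le\mathsf E|Y_{t_r}|\le\mathsf E|Y_T|.$$
The sum on the left is this key's share of the cost. Summing over keys completes the proof. □

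THEOREM 4.4. *For every stream $\sigma$ and every $k\ge1$,*
$$\mathrm{OPT}_k(\sigma)\ge\frac{C_{4k}(\sigma)^2}{16k}\qquad\text{and}\qquad\mathrm{OPT}_{3k}(\sigma)\le\frac{C_k(\sigma)^2}{k}.$$

PROOF. For any size-$k$ run, Lemmas 4.3 and 3.1 give $C_{4k}\le2L[A_T]\le4\sqrt{k\,\Sigma V[A_T]}$. The second bound is Lemma 4.2 with $m=g=k$. □

For example, insert $9k$ keys with unit weight, delete them, and repeat for $r$ rounds. A $4k$-plan equals $1$ on at least $5k$ of these keys when all are present, and $0$ on at least $5k$ when all are deleted. Each half round therefore costs at least $k$, and $\mathrm{OPT}_k\ge r^2k/4$. Yet $\mathrm{VarOpt}_k$ has $\Sigma V\le81k$ on every aggregated prefix. This is why VarOpt cannot serve as the benchmark.

## 5. AN ONLINE SCHEME

Algorithm 1 chooses a plan online by shrinking every buffered weight toward zero.

**Algorithm 1: $\mathrm{CTS}_{b,g}$ (cancel, then sample).**

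```
B ← 0; start two empty reservoirs R, R' of g cells each
for each arriving x_t do
    B ← B + x_t
    δ_t ← (b+1)-st largest value of |B(i)|, or 0 if |B|_0 ≤ b
    z_t(i) ← sign(B(i)) · min{|B(i)|, δ_t} for every key i
    B ← B − z_t
    feed the positive part of z_t to R and the negative part to R'
    output A_t = B + R − R'
```

The sums $y_t=z_1+\dots+z_t$ form a $b$-plan, and the output is the run of Lemma 4.2. Between arrivals the scheme stores only the buffer, the $2g$ cells and two totals. Let $S=\sum_t\|z_t\|$ be the cost of the plan. Since $\|z_t\|\ge(b+1)\delta_t$,
$$\sum_t\delta_t\le\frac S{b+1}.\tag{5}$$

LEMMA 5.1. *For every plan $y^*$,*
$$S\le\mathrm{cost}(y^*)+2\sum_t\delta_t\,|w_t-y_t^*|_0.$$

PROOF. We track $\|y-y^*\|$, which starts at zero and is never negative. In step $t$, first move $y^*$. The distance grows by at most $\|y_t^*-y_{t-1}^*\|$.

Next add $z_t$ to $y$. If $y_t^*(i)=w_t(i)$, then $y_t^*(i)-y_{t-1}(i)$ is the buffered weight of $i$ before shrinking. The distance in this coordinate falls by exactly $|z_t(i)|$. In any other coordinate it grows by at most $|z_t(i)|\le2\delta_t-|z_t(i)|$. This move thus changes the distance by at most $2\delta_t|w_t-y_t^*|_0-\|z_t\|$. Sum over $t$. □

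THEOREM 5.2. *$\mathrm{CTS}_{b,g}$ is an online scheme of size $b+2g$. It preserves the total weight and has non-positive covariances. If $\theta\in(0,1)$ and $\lambda=\frac{2k}{(1-\theta)(b+1)}<1$, then on every stream*
$$\Sigma V[A_T]\le\frac{4k}{g\,\theta^2(1-\lambda)^2}\,\mathrm{OPT}_k(\sigma).$$
*In particular, size $56k$ gives ratio at most $1$. For $k\ge4/\varepsilon$, size $(2+\varepsilon)k$ gives ratio $O(\varepsilon^{-5})$.*

PROOF. Lemma 4.2 gives the structural claims and $\Sigma V[A_T]\le S^2/g$.

Let $A^*$ be any size-$k$ run. Apply Lemma 5.1 to each of its plans $y^\alpha$ and integrate over $\alpha$. The numbers $\delta_t$ do not depend on $\alpha$, so (3) and (5) give
$$S\le L[A_T^*]/\theta+\lambda S.$$
Solve for $S$, use $L[A_T^*]^2\le4k\,\Sigma V[A_T^*]$, and take the infimum over $A^*$.

For the first special case take $b=24k$, $g=16k$ and $\theta=3/4$, so that $\lambda<1/3$. For the second take $b=\lfloor(2+\varepsilon/2)k\rfloor$, $g=\lfloor\varepsilon k/4\rfloor\ge\varepsilon k/8$ and $\theta=\varepsilon/10$. Then $2/(1-\theta)\le2+\varepsilon/4$, and so $1-\lambda\ge\varepsilon/10$. □

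### 5.1 Non-negative Streams

The factor two in size is not needed when all weights are non-negative. This follows from the tail argument of [2], which we recall.

Let $W$ be the weight of $w_T$ outside its $k$ heaviest keys. Key $i$ spills at most $\min\{w_T(i),\sum_t\delta_t\}$, so (5) gives $S\le W+kS/(b+1)$. Every outcome of a size-$k$ summary omits keys of total weight at least $W$. By Lemma 3.1, every such summary has $\Sigma V\ge W^2/k$. Therefore
$$\Sigma V[A_T]\le\frac kg\left(\frac{b+1}{b+1-k}\right)^2\Sigma V[\mathrm{VarOpt}_k]\qquad(b\ge k).$$
Only one reservoir is used, so for large $k$ size $(1+\varepsilon)k$ gives ratio $O(\varepsilon^{-3})$. Taking $b=2k$ and $g=4k$ also shows that $\mathrm{OPT}_{6k}\le\Sigma V[\mathrm{VarOpt}_k]\le\mathrm{OPT}_k$ on non-negative streams.

### 5.2 The Earlier Proposals

Given $K+1$ keys with weights $a(i)$, VarOpt on absolute values finds the threshold $\tau$ with $\sum_i\min\{1,|a(i)|/\tau\}=K$. It keeps exactly $K$ keys. Key $i$ is kept with probability $\min\{1,|a(i)|/\tau\}$, with its own sign and magnitude $\max\{|a(i)|,\tau\}$. One early burst of insertions is enough to spoil both proposals of [7] for the rest of the stream.

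PROPOSITION 5.3. *For all $K,N\ge1$ there is a stream with $\mathrm{OPT}_2\le4K^2$ on which both of the following have $\Sigma V\ge N^2/(8K)$: separate $\mathrm{VarOpt}_K$ summaries for the two signs, and repeated $\mathrm{VarOpt}_K$ on absolute values.*

PROOF. Insert $2K$ distinct keys with unit weight. Then, for $N$ fresh keys $i_1,\dots,i_N$, send $(i_j,+1)$ immediately followed by $(i_j,-1)$. Spilling just the first $2K$ points is a $1$-plan with non-negative increments. Lemma 4.2 with $g=1$ gives $\mathrm{OPT}_2\le4K^2$.

We claim that in both schemes $i_j$ is absent just after its insertion with probability at least $1/2$. For separate summaries, it is present with probability $K/(2K+j)$.

For the second scheme we maintain an invariant. Before each insertion there are $K$ keys of magnitude at least $1$, and at most one of them has magnitude below $2$. This holds after the burst, when all magnitudes equal $2$. With the new key, $\sum_i\min\{1,|a(i)|/2\}\ge K$, so $\tau\ge2$. This proves the claim for $i_j$ and leaves all magnitudes at least $2$. The deletion then either lowers one magnitude by $1$, or causes another sampling step with $\tau\ge2$. In both cases the invariant is restored.

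Lemma 3.1(i) and (2) now give $\mathsf E|Y_T(i_j)|\ge1$ for every $j$. Both schemes have size at most $2K$, so Lemma 3.1(ii) completes the proof. □

## 6. FEWER THAN $2k$ KEYS

We now show that the constant $2$ in Theorem 5.2 cannot be reduced.

THEOREM 6.1. *Fix $\varepsilon\in(0,1]$ and let $k$ be sufficiently large. For every online scheme of size $K=\lfloor(2-\varepsilon)k\rfloor$ there is a stream $\sigma$ with*
$$\mathrm{OPT}_k(\sigma)=O(k/\varepsilon)\qquad\text{and}\qquad\Sigma V[A_T]=\Omega_\varepsilon(k^3).$$
*The stream has $2^{O(k)}$ data points of weight $\pm1$ on fewer than $2k$ keys, and every $w_t(i)$ is $0$ or $1$.*

Set
$$n=\lfloor(2-\varepsilon/2)k\rfloor,\qquad\eta=\varepsilon/24,\qquad g=\lfloor\varepsilon k/8\rfloor.$$
Then $n-K\ge\varepsilon k/2-1$ and $(1+3\eta)n/2\le k-g$.

A vertex $v\in\{-1,1\}^n$ of the cube represents the weights $w(i)=(1+v(i))/2$ on keys $1,\dots,n$. A walk along edges of the cube from $v_0=(-1,\dots,-1)$ is then a stream of unit insertions and deletions. We will build a walk that stays within distance about $n/2$ of a hidden center. Knowing the center makes the walk cheap, while an online scheme pays for each wrong guess.

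### 6.1 Cheap and Expensive Walks

LEMMA 6.2. *Suppose some $c\in\{-1,1\}^n$ satisfies $\langle v,c\rangle\ge-3\eta n$ at every vertex $v$ of a walk. Then $\mathrm{OPT}_k\le n^2/g$ on that walk.*

PROOF. Spill the first insertion of each key with $c(i)=1$, and nothing else. The cost is at most $n$ and the increments are non-negative. Whenever the current vertex has $v(i)=c(i)$, we have $y_t(i)=w_t(i)$. The buffer therefore holds at most $(n-\langle v,c\rangle)/2\le k-g$ keys. Apply Lemma 4.2. □

For a size-$K$ run on a walk, define
$$D_t(i)=Y_t(i)-\tfrac12,\qquad\Psi_t=\sum_{i=1}^n|D_t(i)|.$$
Each $D_t(i)$ is a martingale, so $\Psi_t$ is a submartingale. The *opposite vertex* $u_t$ has $u_t(i)=1$ if $D_t(i)<0$, and $u_t(i)=-1$ otherwise. It is random, since it depends on $A_t$.

LEMMA 6.3. *For a fixed walk, a size-$K$ run on it, and times $s\le t$,*
$$\mathsf E\Psi_t-\mathsf E\Psi_s\ge(n-K)\Pr[\text{the walk visits }u_s\text{ during }[s,t]].$$

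PROOF. Condition on $A_1,\dots,A_s$. This fixes $u=u_s$. It also fixes whether $u$ is visited during $[s,t]$ and, if so, the time $q$ of the first such visit. If there is no visit, the conditional expectation of $\Psi_t$ is at least $\Psi_s$.

Suppose there is a visit. We have $|D|=-u(i)D+2(u(i)D)^+$ for every real $D$, and $-u(i)D_s(i)=|D_s(i)|$. The martingale property therefore gives
$$\mathsf E[\Psi_q\mid A_1,\dots,A_s]=\Psi_s+\mathsf E\Big[\sum_{i=1}^n2\big(u(i)D_q(i)\big)^+\,\Big|\,A_1,\dots,A_s\Big].$$
In every outcome, at least $n-K$ of the $n$ keys are absent from $A_q$. Each has $D_q(i)=w_q(i)-\frac12=u(i)/2$, so it contributes $1$ to the sum. The conditional expectation of $\Psi$ does not decrease from $q$ to $t$. □

### 6.2 Hiding the Center

The stream cannot depend on the scheme's coins, so it does not know $u_s$. Instead it visits every vertex that is close enough to all remaining candidates for the center. The candidates form a list-decodable code, obtained by the usual random coding argument [9].

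Say that $v$ *excludes* $c$ if $\langle v,c\rangle<-\eta n$. Put
$$\ell=\lceil4/\eta^2\rceil,\qquad r=\Big\lfloor\frac{\eta^2n}{4\ln(2\ell)}\Big\rfloor,\qquad N=(2\ell)^r\le e^{\eta^2n/4}.$$

We use Hoeffding's inequality [10] in the following form. A sum of $h$ values from an interval of length $\beta$ falls below its mean by at least $x$ with probability at most $\exp(-2x^2/(h\beta^2))$. This holds both for independent values and for uniform sampling without replacement from a finite population.

LEMMA 6.4. *For large $n$ there are $c_1,\dots,c_N\in\{-1,1\}^n$ such that $v_0$ excludes none of them, and every vertex excludes $c_j$ for fewer than $\ell$ indices $j$.*

PROOF. Choose the $c_j$ independently and uniformly. A fixed vertex excludes $c_j$ with probability at most $e^{-\eta^2n/2}$. The first property fails with probability at most $e^{-\eta^2n/4}$. The second fails with probability at most
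$$2^nN^\ell e^{-\ell\eta^2n/2}\le2^ne^{-\ell\eta^2n/4}\le(2/e)^n.$$
The sum of these two bounds is below $1$ for large $n$. □

Fix such a code. For $J\subseteq\{1,\dots,N\}$, let $Q(J)$ be the set of vertices that exclude no $c_j$ with $j\in J$. It always contains $v_0$.

LEMMA 6.5. *For large $n$ and every $J$, there is a closed walk from $v_0$ of length at most $n2^n$ that visits all of $Q(J)$, and whose vertices satisfy $\langle v,c_j\rangle\ge-3\eta n$ for all $j\in J$.*

PROOF. It suffices to join any $v,v'\in Q(J)$ by a path of length at most $n$ that satisfies the inequalities. Flip the coordinates on which they differ in uniformly random order.

After $h\ge1$ flips, the inner product with $c_j$ has changed by a sum of $h$ values in $[-2,2]$, sampled without replacement. Its mean is a convex combination of $\langle v,c_j\rangle$ and $\langle v',c_j\rangle$, hence at least $-\eta n$. It is below $-3\eta n$ with probability at most
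$$\exp\big(-2(2\eta n)^2/(16h)\big)\le e^{-\eta^2n/2}.$$
A union bound over $h$ and $j$ gives failure probability at most $ne^{-\eta^2n/4}<1$. □

Fix one such walk for each $J$ and call it the *tour* of $J$.

PROOF OF THEOREM 6.1. Let $J_0=\{1,\dots,N\}$. For $p=1,\dots,r$, let $J_p$ be a uniformly random subset of $J_{p-1}$ of size $|J_{p-1}|/(2\ell)$. These choices are independent of the scheme's coins. The stream has $r$ phases, and phase $p$ is the tour of $J_p$. Its length is at most $rn2^n$.

The set $J_r$ consists of one index, which belongs to every $J_p$. By Lemmas 6.5 and 6.2, every outcome has $\mathrm{OPT}_k\le n^2/g=O(k/\varepsilon)$.

Let $u$ be the opposite vertex at the start of phase $p$. Because the scheme is online, $u$ is determined by its coins and $J_1,\dots,J_{p-1}$. Condition on these. The vertex $u$ excludes fewer than $\ell$ indices, and each of them lies in $J_p$ with probability at most $1/(2\ell)$. So with probability at least $1/2$ we have $u\in Q(J_p)$, and then phase $p$ visits $u$.

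Apply Lemma 6.3 to each phase of each fixed stream, and average over the streams. The average of $\mathsf E\Psi_T-\Psi_0$ is at least $r(n-K)/2$, so some fixed stream attains this bound. Since $\Psi_0=n/2$ and $\Psi_T\le\|Y_T\|+n/2$, that stream has $L[A_T]\ge r(n-K)/2$. By Lemma 3.1,
$$\Sigma V[A_T]\ge\frac{r^2(n-K)^2}{16K}=\Omega_\varepsilon(k^3).\qquad\square$$

## 7. DISTRIBUTED SERVERS

In the servers model of [7], server $j$ holds a weighted set $w_j$ and sends a size-$K$ weight summary $A_j$ to a collector. The summaries are independent. The collector outputs $A$, of size at most $K$, whose expectation given all the $A_j$ is $\sum_jA_j$. A scheme is *local* if the distribution of $A_j$ depends only on $j$ and $w_j$.

Here no analogue of Theorem 5.2 holds. Sampling errors on a key that many servers share partly cancel each other, and a server cannot tell which of its keys are shared.

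THEOREM 7.1. *For all $K,r\ge1$ and every local scheme of size $K$ on $2r$ servers, there is an input with weights $\pm1$ on which $\Sigma V[A]\ge r^2/(4K)$. A scheme of size $2$ designed for that input has $\Sigma V\le16rK^3$.*

PROOF. Take $2K-1+r$ keys in uniformly random order. The first $2K-1$ form a shared set $H$, and the rest are $i_1,\dots,i_r$. Server $2j-1$ has weight $+1$ on every key of $H\cup\{i_j\}$. Server $2j$ has weight $-1$ on the same keys. All aggregate weights are zero.

Given the input of server $2j-1$, the key $i_j$ is uniform among its $2K$ keys. Averaged over the orders, $\Pr[A_{2j-1}(i_j)=0]$ is therefore at least $1/2$. For each fixed order, independence gives $\mathsf E[A(i_j)\mid A_{2j-1}]=A_{2j-1}(i_j)-1$. By Jensen's inequality and Lemma 3.1(i),
$$\mathsf E|A(i_j)|\ge2\Pr[A_{2j-1}(i_j)=0].$$
Hence some order has $L[A]\ge r$, and Lemma 3.1(ii) gives the lower bound.

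For the upper bound, each server sends its key $i_j$ exactly. It also sends one uniformly random key of $H$, with weight $|H|$ and the server's sign. The keys $i_j$ cancel at the collector. The remaining sum $Z$ is supported on $H$, has mean zero, and satisfies $\sum_i\mathsf E[Z(i)^2]\le2r|H|^2$.

If $Z\ne0$, the collector keeps one key, chosen with probability $|Z(i)|/\|Z\|$, and gives it weight $\mathrm{sign}(Z(i))\|Z\|$. Then
$$\Sigma V=\mathsf E\|Z\|^2\le|H|\sum_i\mathsf E[Z(i)^2]\le16rK^3.\qquad\square$$

## 8. CONCLUSION

On signed streams, the best stepwise unbiased summarization has a simple form, up to constant factors in size and error: cancel as much weight as possible in an exact buffer, and sample the rest. Minimizing the variance of each step separately can be arbitrarily worse. An online scheme comes within a constant factor of the optimum with slightly more than twice its size, and the factor two cannot be reduced. For independent local servers, no increase in size suffices.

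We have not optimized the dependence on $\varepsilon$ in Theorem 5.2, and the best ratio at size exactly $2k$ is open. Our hard streams have exponential length. We do not know whether the threshold is lower for streams of length polynomial in $k$.
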